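# MIP Models for Connected Facility Location on Random Instances: The Limits of Linear Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gollowitzer and Ljubić found that the weak Miller-Tucker-Zemlin (MTZ) model for connected facility location is competitive on random benchmarks. We prove that on a model of these benchmarks it is asymptotically unbeatable by linear formulations of subexponential size. Our instances have $m$ customers, a complete assignment graph with independent uniform costs, and many facilities that can be opened and linked to the root at nearly minimum cost. A formulation may use arbitrary auxiliary variables, but its constraints must admit all feasible solutions and must not depend on the assignment costs.

With high probability MTZ leaves an additive gap of order $\sqrt m$. With $m$ facilities, any formulation with $\exp(m^{1/4-\varepsilon})$ inequalities closes only a vanishing fraction of this gap. With $m^{\alpha}$ facilities, $\alpha\ge 3/2$, the same holds up to size $\exp(m^{1/2-\varepsilon})$. The latter exponent is optimal, since enumerating sets of open facilities closes almost all of the gap at size $\exp(m^{1/2+o(1)})$. We also extend the classical factor-two gap for random $K$-median from the standard relaxation to all such formulations up to an explicit subexponential size.

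**Keywords:** Facility Location, Extended Formulations, LP-relaxations, Probabilistic Analysis.

## 1 Preliminary Discussion

In the *Connected Facility Location Problem* (ConFL) one opens facilities, assigns customers to them, and joins the open facilities by a Steiner tree. Gollowitzer and Ljubić [12] arranged ten MIP models for ConFL in a hierarchy, with a common flow model at the top.

Their experiments did not follow this hierarchy. The MTZ model is arbitrarily weak in the worst case, yet it did well on random instances. Sixteen large instances with uniformly random assignment costs resisted every model tried, and the gaps left by MTZ were comparable to those of the cut models. The common flow models ran out of memory in almost all tests.

This raises the question whether a better model for such instances is still waiting to be found. We show that, asymptotically and for the distribution defined below, there is none of manageable size.

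### 1.1 Which Instances and Which Models? - Problem Definition

We use the directed, rooted version of ConFL from [12]. The core network has node set $S$ and arc set $A_S$. The facilities form a set $F\subseteq S$ containing the root $r$, and $R$ is the set of customers. A feasible solution consists of

- a set of open facilities containing $r$,
- an arborescence in $(S,A_S)$, rooted at $r$, that reaches all of them, and
- an assignment of every customer to an open facility.

With arc variables $x$ and facility variables $z$, its cost is $\sum_{ij}c_{ij}x_{ij}+\sum_i f_iz_i$. All costs are nonnegative.

**Definition 1 (Random instances).** Fix $c_0\ge0$, $c_1>0$, $\varphi>0$ and $\alpha>1/2$. Let $|R|=m$, $|F|=m^{\alpha+o(1)}$ and $|S|\le m^{O(1)}$. Every facility $i$ can serve every customer $j$, at cost
$$c_{ij}=c_0+c_1U_{ij},$$
where the $U_{ij}$ are independent and uniform on $[0,1]$. The *core data* (core network, core costs and opening costs) are arbitrary, subject to $f_r=O(1)$ and:

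- **(C1)** $f_i+c_{hi}\ge\varphi$ for all $i\in F\setminus\{r\}$ and $hi\in A_S$.
- **(C2)** For each fixed $\varepsilon>0$, there are $m^{\alpha-o(1)}$ facilities $i$ with $ri\in A_S$ and $f_i+c_{ri}\le\varphi+\varepsilon$.

**Observation 1.** *Suppose core edges appear independently with constant probability, and core and opening costs are independent and uniform on fixed intervals whose left endpoints sum to $\varphi$. Then (C1) holds, and (C2) holds almost surely by Chernoff's bound.*

Thus Definition 1 covers the continuous version of the generator of [21], used in [12], in the case of complete assignment graphs. There $c_0=c_1=50$ and $\varphi=200$. With a star of cost zero as the core, it covers uncapacitated facility location instances of Körkel–Ghosh type [11].

**Definition 2 (Formulation).** A *formulation* $Q$ is a system of linear equations and inequalities in $x$, $z$ and any auxiliary variables, such that the incidence vector of every feasible solution extends to a point of $Q$. It may depend on the core data, but not on $U$. Its *size* is the number of inequalities, and $\upsilon_{LP}(Q)$ is the infimum of the cost over $Q$.

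No symmetry or efficient construction is required. We write w.h.p. for "with probability tending to one as $m\to\infty$".

### 1.2 Results

**Theorem 1.** *Consider the instances of Definition 1, and fix $0<\beta<\min\{\frac12,\frac{2\alpha-1}{4}\}$. For each $m$, let $Q$ be a formulation of size at most $\exp(m^\beta)$. Then w.h.p.*

*a)* $\;OPT=c_0m+(2+o(1))\sqrt{c_1\varphi m}$,

*b)* $\;\upsilon_{LP}(MTZ)=c_0m+(\sqrt2+o(1))\sqrt{c_1\varphi m}$,

*c)* $\;\upsilon_{LP}(Q)\le\upsilon_{LP}(MTZ)+o(\sqrt m)$,

*d)* $\;\upsilon_{LP}(ENUM)=OPT-o(\sqrt m)$, *where ENUM is an explicit formulation of size $\exp(m^{1/2+o(1)})$.*

Part c) is the main result. For $|F|=|R|$ it allows every $\beta<1/4$. For $\alpha\ge3/2$ it allows every $\beta<1/2$, so the fraction of the gap that can be closed jumps from zero to one at $\beta=1/2$.

Part c) applies to the common flow models, to the cut models through their flow equivalents, and to $m^{\beta'}$ rounds of the Sherali–Adams hierarchy on any compact model, for $\beta'<\beta$. It also applies to cutting plane methods that select cuts adaptively from a list of $\exp(m^\beta)$ valid inequalities fixed in advance.

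In the $K$-median problem exactly $K$ facilities are opened and only assignment costs are paid. Formulations are defined as above.

**Theorem 2.** *Consider $K$-median with $|F|=|R|=m$, independent uniform costs $U_{ij}\in[0,1]$ and $K=\lceil m^\kappa\rceil$, $0<\kappa<1$. Fix $0<\beta<\min\{\kappa,\frac{1-\kappa}2\}$. Any formulation $Q$ of size at most $\exp(m^\beta)$ satisfies $\upsilon_{LP}(Q)\le(\frac12+o(1))\,OPT$ w.h.p.*

Section 2 reviews earlier work. Section 3 treats MTZ and ENUM. Section 4 constructs a signed combination of integer solutions that nearly satisfies any given valid inequality. Section 5 uses it to prove both theorems.

## 2 Literature Review

**Models for ConFL** The first cut model is due to Gupta et al. [14]. Swamy and Kumar [20] bounded its integrality gap by 8.55 for metric costs. The comparison in [12] concerns inclusions between particular relaxations and worst-case examples.

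**Probabilistic Analysis** The closest result on location problems is that of Ahn, Cooper, Cornuéjols and Frieze [1]. In their uniform cost model, the standard $K$-median relaxation attains half of the optimum. They also give lower bounds for branch-and-bound based on that relaxation. Parts a) and b) of Theorem 1 are calculations of the same kind. What is new here is the passage from one relaxation to all relaxations.

**Extended Formulations** The study of arbitrary formulations begins with Yannakakis [22]; see also Fiorini et al. [10]. Chan et al. [9] and Kothari, Meka and Raghavendra [17] proved lower bounds for approximating constraint satisfaction problems. Recent preprints give exponential bounds for such problems [23] and bounds for directed Steiner trees [24]. These results use specially chosen instances. Braun, Fiorini and Pokutta [7] consider random graphs and random families of graphs, but a formulation must there be exact for a whole family of objectives.

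The closest result in method is that of Brown-Cohen and Raghavendra [8], who prove subexponential lower bounds for refuting random constraint satisfaction problems. In their setting a solution is a Boolean assignment. Here a solution also names the arc used by each customer, and almost all of these arcs must belong to a sparse random set unknown to the formulation. We know of no earlier lower bound for arbitrary formulations on typical instances of a location problem.

### 2.1 Related Techniques

Our signed measure is a form of *pseudo-calibration*, introduced by Barak et al. [3] and applied to linear programs in [8]. It is built from consistent local experiments instead of one planted distribution. Splitting a function into spread pieces goes back to Göös et al. [13] and to [17]. Lemma 5 is a variant of the level-$d$ inequalities for global functions [15, 16], and its proof uses randomization in the spirit of Bourgain [6]. The local experiments, and the induction of Lemma 8 that combines these tools, are the technical contribution of this paper.

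## 3 Two Reference Formulations

### 3.1 The Miller-Tucker-Zemlin Formulation

The LP-relaxation of the MTZ model [12, 18] has $x,z\in[0,1]$, levels $u\ge0$, $z_r=1$, $u_r=0$, and
$$\sum_{i\in F}x_{ij}=1,\qquad x_{ij}\le z_i\qquad\forall i\in F,\ j\in R,\tag{1}$$
$$\sum_{hi\in A_S:\,h\ne j}x_{hi}\ge x_{ij}\qquad\forall\text{ arcs } ij,\ i\ne r,\tag{2}$$
$$(|S|-2)x_{ji}+|S|x_{ij}+u_i\le u_j+|S|-1\qquad\forall ij\in A_S.$$

**Lemma 1.** *W.h.p., $\upsilon_{LP}(MTZ)\ge c_0m+(1-o(1))\sqrt{2c_1\varphi m}$.*

*Proof.* Let $w_i=\max_{j\in R}x_{ij}$. By (1), (2) and (C1), the core and opening costs total at least $\varphi\sum_{i\in F}w_i-\varphi$. For any $v\in(0,1)$,
$$\sum_{i,j}U_{ij}x_{ij}\ge mv-\sum_iw_i\sum_j(v-U_{ij})^+.\tag{3}$$
Each inner sum has mean $mv^2/2$. Take $v=(1-\varepsilon)\sqrt{2\varphi/(c_1m)}$. By Chernoff's bound, an inner sum exceeds $\varphi/c_1$ with probability $e^{-\Omega(\sqrt m)}$. So w.h.p. none does, and the cost is at least $c_0m+c_1mv-\varphi$. □

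### 3.2 The Enumeration Formulation

Let $P$ be the polytope given by $x,z\in[0,1]$, (1), and $\sum_{hi\in A_S}x_{hi}\ge z_i$ for $i\in F\setminus\{r\}$. Put $K_1=\lceil\sqrt m\ln m\rceil$. Consider the polytope $P\cap\{\sum_i z_i\ge K_1\}$ and, for each set $O\ni r$ of at most $K_1$ facilities, the polytope $P\cap\{z=\mathbf 1_O\}$. Their union contains all feasible solutions. ENUM is Balas' formulation [2] of its convex hull, and has size $\exp(O(\sqrt m\ln^2m))$.

**Lemma 2.** *W.h.p., both $\upsilon_{LP}(ENUM)$ and $OPT$ equal $c_0m+(2+o(1))\sqrt{c_1\varphi m}$.*

*Proof.* For $|O|=n$, the variables $(n+1)\min_{i\in O}U_{ij}$, $j\in R$, are independent and nonnegative, with mean 1 and second moment at most 2. Their sum is therefore below $(1-\varepsilon)m$ with probability at most $e^{-\varepsilon^2m/4}$. There are only $e^{o(m)}$ sets $O$. Hence w.h.p., for all of them, every point with $z=\mathbf 1_O$ costs at least
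$$c_0m+\varphi(n-1)+\frac{(1-\varepsilon)c_1m}{n+1}\ge c_0m+2\sqrt{(1-\varepsilon)c_1\varphi m}-2\varphi .$$
Points of the remaining polytope cost at least $c_0m+\varphi(K_1-1)$.

For the upper bound on $OPT$, open $\lceil\sqrt{c_1m/\varphi}\rceil$ facilities from (C2), link them to $r$, and assign each customer to the cheapest one. Chebyshev's inequality gives the claim. □

This proves parts a) and d) of Theorem 1.

## 4 Signed Combinations of Integer Solutions

This section does not involve the core network or the costs. Fix $\eta\in(0,\frac14]$, $\sigma\in(0,1)$ and $\delta>0$ with $2\sigma+\delta<2$. For a sufficiently large integer $k$, put
$$p=1/k,\qquad N=\lceil k^{2\sigma+\delta}\rceil,\qquad \ell=\lceil k^\sigma\rceil,\qquad t=\lceil\ell\ln^2k\rceil,\qquad D=\lfloor\eta k/8\rfloor,$$
$$\lambda=k^{\delta/50},\qquad q=2+200/\delta,\qquad \rho=\sqrt{8/(\eta N)}.$$
Then $N\le k^2$, $t=o(D)$, $k^{4/(q-2)}=\lambda$ and $t^2\lambda^{41}=o(N)$. Constants depend only on $\eta,\sigma,\delta$. The finite set $R$ is arbitrary.

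Let $F_1,\dots,F_k$ be disjoint *blocks* of $N$ facilities. Let $G$ be a random 0/1 matrix with one row for each of these facilities and one column for each customer, whose entries are independently 1 with probability $p$. Later the ones will mark the cheap assignment arcs.

A *plan* $T=(s,\tau)$ selects a facility $s_a\in F_a$ for each $a\in[k]$, and a label $\tau_j\in\{0,1,\dots,k\}$ for each customer. The customers in $C_a=\{j:\tau_j=a\}$ are served by $s_a$. Those with label 0 will be served by reserve facilities. In a *random plan* all choices are independent, $s_a$ is uniform, $\Pr[\tau_j=0]=\eta$, and $\Pr[\tau_j=a]=(1-\eta)p$ for $a\in[k]$.

### 4.1 Local Experiments

We would like each $s_a$ to serve its customers through ones of $G$. We can arrange this on any $\eta k$ blocks without changing the law of $G$ or of $T$.

Let $V\subseteq[k]$ with $|V|\le\eta k$. Let $\mathrm{Ber}_V$ be the product law with parameter $p$ on $\{0,1\}^V$. Let $\mathrm{One}_V$ give mass $p$ to each unit vector $e_a$ and mass $1-|V|p$ to $0$. Since $(1-p)^{|V|}\ge1-|V|p\ge1-\eta$,
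$$\pi_V=\big(\mathrm{Ber}_V-(1-\eta)\mathrm{One}_V\big)/\eta$$
is a probability law. Its marginal on $V'\subseteq V$ is $\pi_{V'}$.

**Definition 3 (Experiment $V$).** Draw a random plan. Independently for each customer $j$, form a column in $\{0,1\}^V$. It equals $e_a$ if $\tau_j=a\in V$, equals $0$ if $\tau_j\in[k]\setminus V$, and is drawn from $\pi_V$ if $\tau_j=0$. Let $Z_a$, $a\in V$, be the rows of the resulting matrix. Use $Z_a$ as row $s_a$ of $G$, and fill all other rows with independent Bernoulli($p$) entries.

Each column has law $\mathrm{Ber}_V$. So in every experiment $G$ has its original law and is independent of $s$. We write
$$X_a=(s_a,Z_a),\qquad Y_a=(s_a,C_a),$$
and use sets as subscripts for tuples. The law of $(T,X_B)$ is the same in all experiments $V\supseteq B$. Note that $Y_B$ is a function of the plan, whereas $X_B$ is not.

A *state* $\omega$ consists of a set $W$ of at most $\eta k/2$ blocks and a value of $X_W$. When working in a state, all expectations and norms are conditional on $X_W$, the sets $B,V$ are disjoint from $W$, and $G$ stands for the rows outside the blocks of $W$. For a function $g$ of the plan and $|V|\le\eta k/2$, let $\mu^V_\omega(g)=\mathbb E[g(T)\mid G]$ in experiment $W\cup V$. This is a function of $G$. We write $\omega B$ for the random state obtained by adding $X_B$ to $\omega$.

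**Observation 2.** *In every state:*

*a) The $X_a$, $a\in V$, are independent and have their unconditional laws. The pairs consisting of a customer's label and column are independent of each other and of $s$.*

*b) $Y_B$ is independent of $C_W$.*

*c) $\mu_\omega^{B\cup V}(g)=\mathbb E_{s_B}\,\mu^V_{\omega B}(g)$ for disjoint $B,V$, where $s_B$ is uniform and $Z_B$ consists of the rows $s_B$ of $G$.*

Parts a) and c) follow from the construction. For b), the sets $C_W$ involve only customers whose column on $W$ is nonzero, and the sets $C_B$ only customers whose column on $W$ is zero.

**Definition 4.** Put
$$\Delta_B(g)=\sum_{V\subseteq B}(-1)^{|B\setminus V|}\mu_\omega^V(g),\qquad L_d(g)=\sum_{|B|=d}\Delta_B(g),\qquad \nu_\omega(g)=\sum_{d=0}^DL_d(g).$$
In the state with $W=\emptyset$ we simply write $\nu$.

For each $G$, $\nu$ is a signed measure on plans of total mass one. It extrapolates from small experiments to an experiment on all $k$ blocks. Our goal is to show that, for any fixed $g\ge0$, the negative part $\nu(g)^-$ has exponentially small expectation.

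### 4.2 Basic Estimates

For a function $\phi$ of independent variables $X_a$, let
$$\phi_{=B}=\sum_{V\subseteq B}(-1)^{|B\setminus V|}\,\mathbb E[\phi\mid X_V].$$
These Efron–Stein components are orthogonal and sum to $\phi$, and $\phi_{=B}$ has mean zero in each variable of $B$ [19, Ch. 8].

For a function $g$ of the plan, $g_{=B}$ denotes the component of $\mathbb E[g\mid X_B]$ indexed by $B$. For a function $f$ of $G$, the variables are the rows. A *transversal* is a set $I$ of rows from distinct blocks.

**Lemma 3.** *Let $1\le d\le\eta k/4$ and let $\mathcal B$ be a family of $d$-sets of blocks. With $I$ ranging over transversals,*
$$\Big(\mathbb E\Big[f\sum_{B\in\mathcal B}\Delta_B(g)\Big]\Big)^2\le\rho^{2d}\cdot\sum_{|I|=d}\|f_{=I}\|_2^2\cdot\max_{|V|=\lfloor\eta k/2\rfloor}\ \sum_{B\subseteq V,\,|B|=d}\|g_{=B}\|_2^2 .$$
*In particular, $\|\sum_{B\in\mathcal B}\Delta_B(g)\|_2\le\rho^d\|g\|_2$.*

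*Proof.* Let $f_I$ be the conditional expectation of $f$ given the rows $I$. Then $\mathbb E[f\mu_\omega^V(g)]=\mathbb E[f_{s_V}(Z_V)\,g(T)]$. For $V\subseteq B$, all these terms can be evaluated in experiment $W\cup B$. Their alternating sum gives
$$\mathbb E[f\Delta_B(g)]=\mathbb E[f_{=s_B}(Z_B)\,g(T)]=\mathbb E[f_{=s_B}(Z_B)\,g_{=B}(X_B)],$$
because $f_{=s_B}(Z_B)$ has mean zero in each $X_a$, $a\in B$. Moreover,
$$\sum_{|B|=d}\mathbb E[f_{=s_B}(Z_B)^2]=N^{-d}\sum_{|I|=d}\|f_{=I}\|_2^2 .$$
A random set $V$ of size $\lfloor\eta k/2\rfloor$ contains a given $B$ with probability at least $(\eta/8)^d$. So $\sum_{|B|=d}\|g_{=B}\|_2^2$ is at most $(8/\eta)^d$ times the maximum in the statement. Cauchy–Schwarz gives the first claim, and orthogonality gives the second. □

**Lemma 4.** *Let $0\le g\le1$ and $|W|\le2t$. Then*

*a)* $\|\nu_\omega(g)\|_2\le2\|g\|_2$,

*b)* $\mathbb E\,|\nu_\omega(g)-\mathbb E_{s_B}\nu_{\omega B}(g)|\le t\rho^D$ *for* $|B|\le t$,

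*c)* $\mathbb E\,|\nu_\omega(g)|\le(48/\eta)^n(\mathbb Eg+\rho^n)$ *for every integer* $1\le n\le D$.

*Proof.* a) We have $L_0(g)=\mathbb Eg$. Sum Lemma 3 over $d\ge1$.

b) For $B=\{a\}$, Observation 2c) shows that $\mathbb E_{s_a}\nu_{\omega B}(g)-\nu_\omega(g)$ is the sum of $\Delta_{B'}(g)$ over the $(D+1)$-sets $B'\ni a$. By Lemma 3 its norm is at most $\rho^{D+1}$. For general $B$, add the blocks one at a time.

c) Put $k'=k-|W|$. For an integer $0\le v\le\eta k/4$, the average of $\mu^V_\omega(g)$ over all $v$-sets $V$ equals $\sum_{d\le v}L_d(g)\binom vd/\binom{k'}d$. This average is nonnegative and has mean $\mathbb Eg$. Hence the polynomial
$$P(v)=\sum_{d\le n}L_d(g)\binom vd\Big/\binom{k'}d$$
satisfies $\mathbb E|P(v)|\le\mathbb Eg+2\rho^{n+1}$ at these integers. Also $\mathbb E|P(k')-\nu_\omega(g)|\le2\rho^{n+1}$.

Now express $P(k')$ by Lagrange interpolation at $0,h,\dots,nh$, where $h=\lfloor\eta k/(4n)\rfloor\ge\eta k/(8n)$. The absolute values of the coefficients sum to at most
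$$\sum_{i=0}^n\frac{k^n}{h^n\,i!\,(n-i)!}=\frac{(2k/h)^n}{n!}\le(48/\eta)^n .$$
The claim follows since $4\rho\le1$. □

### 4.3 Spread Functions

We use two standard facts [4, 5, 19].

- For a real function $\Phi$ on $\{\pm1\}^n$ and $0<\varepsilon\le1$, the Fourier coefficients satisfy $\sum_{|B|=d}\widehat\Phi(B)^2\le\varepsilon^{-d}\|\Phi\|_{1+\varepsilon}^2$.
- If each of several Markov operators has norm at most one from $L^{1+\varepsilon}$ to $L^q$, where $1+\varepsilon\le q$, then so does their tensor product.

**Lemma 5.** *Let $\phi\ge0$ be a function on a finite product probability space, with $\mathbb E\phi=1$ and $\mathbb E\phi^2\le e^{3t}$. Let $\mathcal B$ be a family of $d$-sets of coordinates, $d\ge1$, such that $\|\mathbb E[\phi\mid X_B]\|_q\le H$ for all $B\in\mathcal B$. Then*
$$\sum_{B\in\mathcal B}\|\phi_{=B}\|_2^2\le(100t)^dH^2|\mathcal B|^{1/(q-2)} .$$

*Proof.* Let $X'$ be an independent copy of $X$. For a sign vector $\xi$, let $\Phi(\xi)$ be the value of $\phi$ at the point that uses $X_a$ where $\xi_a=1$ and $X'_a$ elsewhere. Let $\bar\Phi$ be the average of $\Phi$ over $\xi$. Then
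$$\phi_{=B}=2^d\,\mathbb E[\widehat\Phi(B)\mid X_B].$$
The function $H_B=\mathbb E[\bar\Phi\mid X_B]$ is the average of $\mathbb E[\phi\mid X_V]$ over $V\subseteq B$, so $\|H_B\|_q\le H$.

Put $\theta=1/(3t)$ and $1+\varepsilon=(1-\theta/2)^{-1}$. Then $1/\varepsilon\le6t$ and $\|\Phi\|_{1+\varepsilon}\le\bar\Phi^{1-\theta}\|\Phi\|_2^\theta$, with norms taken over $\xi$. Reading $0/0$ as $0$, the first fact and Hölder's inequality give
$$\mathbb E\sum_{|B|=d}\frac{\widehat\Phi(B)^2}{\bar\Phi}\le(6t)^d\,\mathbb E\big[\bar\Phi^{1-2\theta}\|\Phi\|_2^{2\theta}\big]\le(6t)^d(\mathbb E\phi^2)^\theta\le e(6t)^d .$$

Let $H'=H^2|\mathcal B|^{1/(q-2)}$. By Cauchy–Schwarz, $\phi_{=B}^2\le4^dH_B\,\mathbb E[\widehat\Phi(B)^2/\bar\Phi\mid X_B]$. So the events $\{H_B\le H'\}$ contribute at most $e(24t)^dH'$ in total.

On $\{H_B>H'\}$ we use $\phi_{=B}^2\le4^dH_B^2\le4^dH_B^q/H'^{\,q-2}$. Since $H\ge1$ and $q\ge4$, these events contribute at most $4^d$ in total. □

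The next lemma transfers a bound from $Y_B$, which a formulation can see, to $X_B$, which it cannot.

**Lemma 6.** *Let $1\le d=|B|\le t$. Let $g\ge0$ be a function of the plan with $\|g\|_2\le1$, $\mathbb Eg\ge e^{-t}$ and $\mathbb E[g\mid Y_B]\le H\,\mathbb Eg$. Then $\|\mathbb E[g\mid X_B]\|_q\le2^dH\,\mathbb Eg$.*

*Proof.* Condition on $Y_B$. The customers remain independent, and those with $\tau_j\in B$ have deterministic columns on $B$. Consider any other customer $j$, and let $\chi$ be its column on $B$.

Given only the column of $j$ on $W$, the probability of $\tau_j\neq0$ is

- at most $1-\eta$ if that column is zero,
- at most $(1-\eta)/(1-|W|p)\le1-\eta/2$ if it is a unit vector, and
- zero otherwise.

So after also conditioning on $\tau_j\notin B$, we have $\Pr[\tau_j=0]\ge\eta/2$ and $\gamma:=\Pr[\chi\ne0]\le2dp/\eta$.

Let $\psi(\tau_j)\ge0$ have mean one, and write $\psi(0)=1+b\le2/\eta$. Since $\chi\neq0$ forces $\tau_j=0$, the variable $\mathbb E[\psi\mid\chi]$ equals $1+b$ with probability $\gamma$, and $1-\gamma b/(1-\gamma)$ otherwise. Taylor's formula on $[0,2/\eta]$ gives, for a constant $C'$ and any $0<\varepsilon\le1$,
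$$\mathbb E\big[\mathbb E[\psi\mid\chi]^q\big]\le1+C'dp\,b^2,\qquad \mathbb E\psi^{1+\varepsilon}\ge1+\varepsilon\eta^2b^2/8 .$$
For the second bound, apply the formula to the nonnegative function $y^{1+\varepsilon}-1-(1+\varepsilon)(y-1)$ and keep only the event $\tau_j=0$. Taking $\varepsilon=8C'dp/\eta^2=o(1)$, we get $\|\mathbb E[\psi\mid\chi]\|_q\le\|\psi\|_{1+\varepsilon}$.

Average $g$ over the remaining $s_a$, tensorize over the customers, and interpolate between $L^1$ and $L^2$. With $\theta=2\varepsilon/(1+\varepsilon)$, this yields
$$\mathbb E\big[\mathbb E[g\mid X_B,Y_B]^q\ \big|\ Y_B\big]\le\mathbb E[g\mid Y_B]^{q(1-\theta)}\ \mathbb E[g^2\mid Y_B]^{q\theta/2}.$$
Since $q\theta/2\le1$, the last factor has mean at most one. By Jensen's inequality,
$$\|\mathbb E[g\mid X_B]\|_q\le(H\,\mathbb Eg)^{1-\theta}\le e^{\theta t}H\,\mathbb Eg .$$
Finally, $\theta t=O(dt/k)\le d\ln2$. □

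**Definition 5.** A nonnegative function $g$ of the plan, or $f$ of $G$, is *spread* in the state $\omega$ if, respectively,
$$\mathbb E[g\mid C_W,Y_B]\le\lambda^{4|B|}\,\mathbb E[g\mid C_W],\qquad \mathbb E[f\mid G_I]\le\lambda^{16|I|}\,\mathbb Ef$$
for all sets $B$ of blocks, or all transversals $I$, of size between 1 and $t$.

**Lemma 7.** *Let $f$ and $g$ be spread, with $g\le1$, $\mathbb Eg\ge e^{-t}$, $\|f\|_2\le2$ and $\mathbb Ef\ge e^{-t}/2$. Then $\mathbb E[f\,\nu_\omega(g)]>0$.*

*Proof.* Let $1\le d\le t$ and $|B|=d$. By Observation 2b), $\mathbb E[g\mid Y_B]\le\lambda^{4d}\,\mathbb Eg$. By Lemma 6, we may apply Lemma 5 to $\mathbb E[g\mid X_V]/\mathbb Eg$, with $H=(2\lambda^4)^d$ and at most $k^d$ sets. We may also apply it to $f/\mathbb Ef$, with $H=\lambda^{16d}$ and at most $k^{3d}$ transversals. Lemma 3 then gives, for a constant $C$,
$$|\mathbb E[fL_d(g)]|\le\big(Ct^2\lambda^{41}/N\big)^{d/2}\,\mathbb Ef\,\mathbb Eg .$$
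These bounds sum to $o(\mathbb Ef\,\mathbb Eg)$. By Lemma 3, the levels $d>t$ contribute at most $4\rho^t=o(e^{-2t})$. Level zero contributes $\mathbb Ef\,\mathbb Eg\ge e^{-2t}/2$. □

### 4.4 Near-Nonnegativity

To handle arbitrary functions, we add to the state those blocks on which spreadness fails. Progress is measured by the potential
$$\Psi_\omega(g)=\mathbb E\sqrt{\mathbb E[g\mid C_W]}.$$
For $0\le g\le1$ we have $\mathbb Eg\le\Psi_\omega(g)\le1$.

**Lemma 8.** *For every state with $w=|W|\le\ell+t$ and every $0\le g\le1$,*
$$\mathbb E\,\nu_\omega(g)^-\le\lambda^{w-\ell/2}\,\Psi_\omega(g)+k^{-2w-\ell}.\tag{4}$$
*In particular, $\mathbb E\,\nu(g)^-\le e^{-4\ell}$.*

*Proof.* We use downward induction on $w$.

Suppose first that $w\ge\ell$. Apply Lemma 4c) with $n=Cw$, for a large integer constant $C$. Since $\rho=k^{-\Omega(1)}$, we obtain $\mathbb E|\nu_\omega(g)|\le\lambda^{w/2}\,\mathbb Eg+k^{-3w}$. This implies (4).

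Now let $w<\ell$, and denote the right-hand side of (4) by $\Gamma$. Let $1\le d=|B|\le t$, let $0\le g'\le1$, and let $\mathcal E$ be an event determined by the rows in the blocks of $B$. The other rows are independent of $\mathcal E$ and $X_B$. So Lemma 4b), convexity of the negative part and the induction hypothesis give
$$\mathbb E[\mathbf 1_{\mathcal E}\,\nu_\omega(g')^-]\le\lambda^{w+d-\ell/2}\,\mathbb E[\mathbf 1_{\mathcal E}\Psi_{\omega B}(g')]+2k^{-2(w+d)-\ell}.\tag{5}$$
Here the error $t\rho^D$ has been absorbed, using $t=o(D)$. The last terms of (5), summed over all $B$, total $O(k^{-2w-\ell-1})=o(\Gamma)$.

**Step 1: Making $g$ spread.** Treat each value of $C_W$ separately. As long as the remainder of $g$ violates Definition 5 on some event $\{Y_B=y\}$, move its restriction to that event into a function $g^B$. Each pair $(B,y)$ is used at most once. We end with $g=g_0+\sum_Bg^B$, where $g_0$ is spread.

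Fix the value of $C_W$. Suppose a move lowers the mean of the remainder from $a$ to $a'$, and let $b>\lambda^{4|B|}a$ be the mean of the remainder on $\{Y_B=y\}$ before the move. Then $\Pr[Y_B=y]\,b=a-a'$, and so
$$\lambda^{2|B|}\Pr[Y_B=y]\sqrt b\le\frac{a-a'}{\sqrt a}\le2\big(\sqrt a-\sqrt{a'}\big).$$
By concavity, $\mathbb E\,\Psi_{\omega B}(g^B)\le\mathbb E\sqrt{\mathbb E[g^B\mid C_W,Y_B]}$. Summing over the moves and averaging over $C_W$ therefore gives
$$\sum_B\lambda^{2|B|}\,\mathbb E\,\Psi_{\omega B}(g^B)\le2\Psi_\omega(g).$$
By (5), with $\mathcal E$ the sure event, $\sum_B\mathbb E\,\nu_\omega(g^B)^-\le(2/\lambda+o(1))\Gamma=o(\Gamma)$.

It remains to show that $h=\nu_\omega(g_0)^-$ has mean $o(\Gamma)$. If $\mathbb Eg_0<e^{-t}$ or $\mathbb Eh<e^{-t}$, then Lemma 4a) gives $\mathbb Eh\le2e^{-t/2}=o(k^{-3\ell})$, and we are done. So assume that both means are at least $e^{-t}$.

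**Step 2: Covering the negative part.** Start with $f=h$, and repeat the following while $\mathbb Ef\ge\mathbb Eh/2$. The function $f$ is a restriction of $h$, so $\|f\|_2\le2$ and $\mathbb E[f\nu_\omega(g_0)]<0$. By Lemma 7, $f$ is not spread. Choose an event $\{G_I=\zeta\}$ that witnesses this, and set $f$ to zero on it.

Each round removes mass at least $\lambda^{16|I|}\Pr[G_I=\zeta]\,\mathbb Eh/2$, and the total mass removed is at most $\mathbb Eh$. Let $\mathcal E_B$ be the union of the chosen events whose transversal meets exactly the blocks of $B$. When the process stops,
$$\sum_B\lambda^{16|B|}\Pr[\mathcal E_B]\le2,\qquad \mathbb Eh\le2\sum_B\mathbb E[\mathbf 1_{\mathcal E_B}h].\tag{6}$$

**Step 3: Bounding the potential on the cover.** Put $b=\sqrt{\mathbb E[g_0\mid C_W]}$ and $\tilde g=(b+g_0/b)/2$, with $\tilde g=0$ where $b=0$. Then
$$\mathbb E\tilde g=\Psi_\omega(g_0)\ge e^{-t},\qquad\|\tilde g\|_2\le1 .$$
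Since $g_0$ is spread, Observation 2b) gives $\mathbb E[\tilde g\mid Y_B]\le\lambda^{4|B|}\,\mathbb E\tilde g$. The inequality $\sqrt y\le(b+y/b)/2$ gives $\Psi_{\omega B}(g_0)\le\mathbb E[\tilde g\mid X_B]$. By Lemma 6, Hölder's inequality and $\Psi_\omega(g_0)\le\Psi_\omega(g)$,
$$\mathbb E[\mathbf 1_{\mathcal E_B}\Psi_{\omega B}(g_0)]\le\Pr[\mathcal E_B]^{1-1/q}\,(2\lambda^4)^{|B|}\,\Psi_\omega(g).$$
By (6) and Hölder's inequality again,
$$\sum_{|B|=d}\Pr[\mathcal E_B]^{1-1/q}\le k^{d/q}\big(2\lambda^{-16d}\big)^{1-1/q}\le2\lambda^{-7d}.$$
Inserting these bounds into (5) and (6), we obtain
$$\mathbb Eh\le4\sum_{d\ge1}(2/\lambda^2)^d\,\Gamma+o(\Gamma)=o(\Gamma).$$

All estimates are uniform in $\omega$ and $g$, so (4) follows for large $k$. The last claim is the case $w=0$. □

## 5 Polyhedral Comparison

We now turn Lemma 8 into a cheap point of an arbitrary formulation. Let $F_0$ be a set of $k_0\ge1$ *reserve* facilities, disjoint from the blocks.

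**Lemma 9.** *Let $Q$ be a linear system that does not depend on $U$ and has at most $e^\ell$ inequalities. Let its objective be $\Lambda+c_1\sum_{i\in F,j\in R} U_{ij}x_{ij}$, where $\Lambda$ is linear and independent of $U$, and where $\Lambda\geq0$ and $x\ge0$ on $Q$. Suppose that for every $s$, each assignment of the customers to $F_0\cup\{s_1,\dots,s_k\}$ extends to a point of $Q$ with $\Lambda\le\Lambda_0$. Let $m,|F|,\Lambda_0\le k^{O(1)}$. Then the optimal value $\upsilon$ satisfies*
$$\mathbb E[\mathbf 1_{\mathcal G}\,\upsilon]\le\Lambda_0+c_1m\Big(\frac1{2k}+\frac\eta{k_0}\Big)+o(1)$$
*for an event $\mathcal G$ of probability at least $1-e^{-\ell}$.*

*Proof.* Condition on the rows $F_0$ of $U$. For the facilities in the blocks, set $G_{ij}=1$ if and only if $U_{ij}\le p$. For each plan $T$, fix a point $y_T\in Q$ with $\Lambda\le\Lambda_0$ that assigns $C_a$ to $s_a$, and assigns each customer with label 0 to its cheapest reserve facility.

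*A feasible point.* Let $g_i(T)\ge0$ be the slack of the $i$-th inequality at $y_T$. If $g_i$ vanishes identically, the inequality holds on the affine hull of the $y_T$, and we ignore it. Scale each other inequality so that $\max_Tg_i(T)=1$, and let $T_i$ be a maximizer.

Let $\mathcal G$ be the event that $\nu(g_i)\ge-e^{-2\ell}$ for all $i$. By Lemma 8 and Markov's inequality, it fails with probability at most $e^{-\ell}$. With $M\le e^\ell$ the number of inequalities retained, put
$$y^*=\frac{\sum_T\nu(T)\,y_T+e^{-2\ell}\sum_iy_{T_i}}{1+Me^{-2\ell}} .$$
This is an affine combination of points of $Q$, so it satisfies all equations. On $\mathcal G$ all its slacks are nonnegative, so $y^*\in Q$. Let $\mathrm{cost}(T)$ be the objective value of $y_T$. Since the objective is nonnegative on $Q$, we have $\upsilon\le\nu(\mathrm{cost})+e^{-\ell}k^{O(1)}$ on $\mathcal G$.

*Its cost.* Extend experiment $V$ by drawing the block rows of $U$ conditionally on $G$. Suppose $\tau_j=a$. If $a\in V$, then $G_{s_aj}=1$, and $U_{s_aj}$ has conditional mean $p/2$. If $a\notin V$, its conditional mean is $1/2$. Hence
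$$\mathbb E\,\mu^V(\mathrm{cost})=\mathbb E\Lambda(y_T)+c_1\eta\sum_j\min_{i\in F_0}U_{ij}+c_1(1-\eta)pm\Big(\frac{|V|p}2+\frac{k-|V|}2\Big).$$
This is affine in $|V|$. By Definition 4, $\mathbb E\,\nu(\mathrm{cost})$ is therefore the value of the same expression at $|V|=k$. Averaging over the reserve rows, where each minimum has mean $1/(k_0+1)$, gives the bound in the statement for $\mathbb E\,\nu(\mathrm{cost})$.

It remains to remove the complement of $\mathcal G$. Apply Lemma 4a) to each coordinate $x_{ij}$ of $y_T$ and, after scaling, to $\Lambda(y_T)$. This gives $\|\nu(\mathrm{cost})\|_2\le k^{O(1)}$. So the complement contributes at most $k^{O(1)}e^{-\ell/2}=o(1)$ in absolute value. □

### 5.1 Connected Facility Location

*Proof of Theorem 1.* Parts a) and d) are Lemma 2. Let $Q'$ consist of the constraints of $Q$ and of MTZ, and put
$$\Xi=\frac{\upsilon_{LP}(Q')-c_0m}{\sqrt{2c_1\varphi m}}\ge0 .$$
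Both $\upsilon_{LP}(Q)$ and $\upsilon_{LP}(MTZ)$ are at most $\upsilon_{LP}(Q')$. In view of Lemma 1, parts b) and c) follow once we show that $\Xi\le1+o(1)$ w.h.p.

Choose $\sigma$ with $2\beta<\sigma<\min\{1,\alpha-\frac12\}$. Then choose $\delta>0$ with $\sigma+\delta/2<\min\{1,\alpha-\frac12\}$. For a fixed $\eta$, put
$$k=\Big\lceil\sqrt{c_1m/(2\varphi)}\Big\rceil,\qquad k_0=\lceil\sqrt\eta\,k\rceil .$$
Since $\ell=\Theta(m^{\sigma/2})$, the system $Q'$ has at most $e^\ell$ inequalities. Since $kN+k_0=O(m^{1/2+\sigma+\delta/2})$, condition (C2) lets us choose $F_0,\dots,F_k$ among the facilities $i\ne r$ with $f_i+c_{ri}\le\varphi+\eta$.

Opening $F_0\cup\{s_1,\dots,s_k\}$ and linking these facilities directly to $r$ is feasible. So Lemma 9 applies, with $\Lambda$ the core and opening cost and $\Lambda_0=f_r+(\varphi+\eta)(k+k_0)$. It yields
$$\mathbb E[\mathbf 1_{\mathcal G}\,\Xi]\le1+O(\sqrt\eta)+o(1),$$
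where the constant in $O(\cdot)$ does not depend on $\eta$. By Lemma 1, $\Xi\ge1-o(1)$ w.h.p. Hence, for every fixed $\varepsilon>0$,
$$\limsup_{m\to\infty}\Pr[\Xi>1+\varepsilon]\le O(\sqrt\eta)/\varepsilon .$$
Since $\eta$ is arbitrary, this limit is zero. □

### 5.2 The $K$-Median Problem

*Proof of Theorem 2.* There are $e^{o(m)}$ sets of $K$ facilities, so the argument of Lemma 2 gives $OPT=(1+o(1))m/K$ w.h.p.

Let $Q'$ be $Q$ together with (1), $x\ge0$ and $\sum_iz_i=K$. Inequality (3) with $v=1/K$, together with Chernoff's bound, gives $\upsilon_{LP}(Q')\ge(1-o(1))m/(2K)$ w.h.p.

Choose $\sigma>\beta/\kappa$ and $\delta>0$ with $2\sigma+\delta<2$ and $\kappa(1+2\sigma+\delta)<1$. Put $k=\lfloor(1-\sqrt\eta)K\rfloor$ and $k_0=K-k$. Then the blocks and the reserve fit into $F$, and $Q'$ has at most $e^\ell$ inequalities. Lemma 9 with $\Lambda=0$ and $c_1=1$ gives
$$\mathbb E[\mathbf 1_{\mathcal G}\,\upsilon_{LP}(Q')]\le\big(1+O(\sqrt\eta)+o(1)\big)\frac m{2K}.$$
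We conclude as in the proof of Theorem 1. □

## 6 Conclusion

On the random instances of Definition 1, no model in the hierarchy of [12] improves asymptotically on MTZ. The same is true of every other formulation up to the size stated in Theorem 1. When $|F|\ge|R|^{3/2}$, the first improvement requires a size whose exponent matches that of enumerating the sets of open facilities.

The results have three limits.

- For $|F|=|R|$ we only locate the critical exponent between $1/4$ and $1/2$. The restriction comes from the condition $t^2\ll N$ in Lemma 7.
- The theorems are asymptotic and assume a complete assignment graph and (C2). The sixteen unsolved instances of [12] motivate them, but their sparse cores are not covered.
- Definition 2 excludes constraints derived from the assignment costs, such as reduction tests, and it excludes semidefinite constraints. Methods of these kinds are not ruled out.
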